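# Hierarchical Placement with Hard Capacities: A Logarithmic Lower Bound and a Matching Bicriteria Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, Meyerson and Munagala approximated the placement of a $k$-level hierarchy of capacitated caches within a constant, provided that any number of copies of a cache may be bought at one site. We show that this provision is necessary. Unless P = NP, metric $k$-level facility location with hard capacities has approximation ratio $\Omega(\log k)$ for every fixed $k$, even if the algorithm may exceed all capacities by an arbitrary constant factor. When $k$ is part of the input, ratio $\log^{1-\delta} n$ is impossible for every $\delta>0$ unless NP has quasi-polynomial algorithms. We then match the $\log k$ bound in the bicriteria sense. For clients of unit demand and arbitrary miss rates, a randomized algorithm with running time $n^{O(\log k)}$ buys $k^{O(1)}$ copies per site and has expected cost $O(\log k)$ times that of the best solution with one copy per site. With no violation of the capacities, the ratio remains between $\Omega(\log k)$ and the known $O(k)$.

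## 1 Introduction

In a layered placement problem, each client must be routed through one open facility of each of $k$ types, in order. The objective is the cost of the facilities plus the length of the routes. This paper asks how the difficulty of the problem grows with $k$ when the facilities have capacities.

**Hierarchical Placement** Guha, Meyerson and Munagala [10] used this problem to model web caches and supply chains. Treating the levels separately loses a factor proportional to $k$, and they showed how to avoid any dependence on $k$. Their capacities are *soft*: a site that runs out of room may buy more copies of its cache. They single out this relaxation as a recurring feature of the literature of the time.

**Hard Capacities** For one level the relaxation was soon removed [13], and hard capacities turned out to cost only a constant factor. For $k$ levels the best known ratio is linear in $k$ [6]. So either many levels or hard capacities can be handled within a constant, and the question is whether both can be handled together.

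**The Lower Bound** We prove that they cannot, unless P = NP. For all fixed $k$ and $\beta$, no polynomial algorithm comes within a factor $\lfloor\log_7 k\rfloor/16$ of the optimum, even if it may use $\beta$ copies at each site. In the hard instances all clients sit at one point, and the cost and capacity of a facility depend only on its level.

The idea is as follows. In a metric, clients that should share a facility can always be brought together by a detour, and this costs a constant factor. Without capacities they can then stay together, so the detour is paid once. Hard capacities force them apart again. We build instances in which clients must separate and regroup at $\Theta(\log k)$ scales. A solution that encodes a satisfying assignment does this along shortest paths, so one unit of distance serves every scale. If there is no satisfying assignment, each scale must be paid for separately.

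**The Algorithm** We also show that $\log k$ is the correct order once $k^{O(1)}$ copies per site are permitted. Our algorithm is randomized, takes time $n^{O(\log k)}$, and pays for every copy that it uses. We rearrange an optimal solution into packets of clients that split and reassemble over dyadic intervals of levels, at the loss of a factor $O(\log k)$. Solutions of this form can be found by linear programming. For fixed $k$ and unit demands, the resulting picture is as follows, with all ratios measured against the best one-copy solution.

| Copies allowed per site | Best ratio in randomized polynomial time, if NP ≠ RP |
|---|---|
| unlimited | $O(1)$ [10] |
| any constant $\beta\ge Ck^{11}$, with $C$ absolute | $\Theta(\log k)$ (Theorem 5.2) |
| any smaller number, including one | $\Omega(\log k)$ (Theorem 3.1) and $O(k)$ [6] |

### 1.1 Previous Results

Without capacities, the $k$-level problem has a 3-approximation, due to Aardal, Chudak and Shmoys [1]. Constant ratios for soft capacities appear in [10] and in Bumb and Kern [4]. For one level with hard capacities, Pál, Tardos and Wexler [13] obtained ratio $9+\epsilon$, which was later reduced to $5+\epsilon$ [3]. For $k$ levels with hard capacities, Du, Wang and Xu [6] obtained $k+2+\sqrt{k^2+2k+5}+\epsilon$. The strongest published lower bound that we know of is the constant 1.61 of Krishnaswamy and Sviridenko [12], which holds without capacities.

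Several of our tools have precedents. Even, Kortsarz and Slany [7] derived hardness of fixed-charge flow from Label Cover. Replacing edges recursively, so that a loss accumulates over scales, goes back to the diamond graphs of Imase and Waxman [11]. Linear programs indexed by chains and rounded from the top down follow Garg, Konjevod and Ravi [9], Rothvoß [15], and Byrka and Rybicki [5]. Clustering around disjoint routes comes from [16, 1]. The treatment of miss rates and the level-by-level solution are adapted from [10].

### 1.2 Organization of the Paper

Section 2 gives the model and disposes of miss rates. Section 3 proves the lower bound. Section 4 sets up the linear program and compares its value with the optimum, and Section 5 rounds it. Sections 4 and 5 can be read independently of Section 3.

## 2 Hierarchical Placement with Hard Capacities

The input consists of a list $J$ of clients of unit demand, disjoint sets $F_1,\dots,F_k$ of facilities, and a metric $c$ on all of these. Different points may be at distance zero. Facility $i$ has a cost $f_i\ge0$ and an integer capacity $u_i\ge1$. Each level has total capacity at least $|J|$. We write $n$ for the size of the input, and $f(X)$ for the total cost of a set $X$ of facilities.

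A solution gives each client $j$ a *route* $(j,i_1,\dots,i_k)$ with $i_t\in F_t$. The *load* of a facility is the number of routes through it. A facility with load $x$ needs $\lceil x/u_i\rceil$ copies, at cost $f_i$ each. The cost of the solution is the cost of all copies plus the total length of the routes.

A *$\beta$-solution* uses at most $\beta$ copies of each facility. Throughout, OPT is the least cost of a 1-solution.

**Definition 2.1** *An $(\alpha,\beta)$ approximation is an algorithm that returns a $\beta$-solution of cost at most $\alpha\cdot\mathrm{OPT}$. For a randomized algorithm, the cost bound holds in expectation.*

In the caching model of [10], level $t$ also has a miss rate $\sigma_t\in(0,1]$. The step of a route that enters level $t$ is then weighted by $\omega_t=\sigma_1\cdots\sigma_{t-1}$. We continue to count capacities in clients. The argument of [10, Section 3] removes the miss rates.

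**Theorem 2.1** *An $(\alpha,\beta)$ approximation for at most $k$ levels with all miss rates one gives an $(8\alpha,\beta)$ approximation for $k$ levels with arbitrary miss rates.*

**Proof:** Let block $b$ consist of the levels with $2^{-b-1}<\omega_t\le2^{-b}$. For each nonempty block, solve the instance formed by its levels and the original clients, with distances scaled by $2^{-b}$.

Shortcutting the optimal routes gives a 1-solution of each instance. A step into level $t$ is needed only for the block of $t$ and later blocks, whose scale factors sum to less than $4\omega_t$. So the optima of the blocks sum to at most $4\,\mathrm{OPT}$.

Now concatenate the routes of each client. The step between two blocks is no longer than returning to the client along the earlier route and starting afresh. This at most doubles the cost. ■

From now on all miss rates are one.

## 3 The Lower Bound

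A Label Cover instance consists of a bipartite graph $(A,B,E)$, an alphabet $\Sigma$, and a relation $R_e\subseteq\Sigma^2$ for each edge. Its *value* is the largest fraction of edges whose relations are satisfied by one labeling of the vertices. We use the following standard consequence of the PCP theorem and parallel repetition.

**Fact 3.1 ([2, 14, 8])** *For $0<\eta\le1/2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\eta))}$ into a Label Cover instance on a biregular graph. The value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.*

### 3.1 A Single Scale

Let $M=|E|$. We define a multigraph $H$ with eight layers. Layer 0 is a source and layer 7 is a sink. The inner layers are as follows.

| Layer | Nodes | Capacity |
|---|---|---|
| 1 | one gate $g$ | $M$ |
| 2 | $v\in A$ | $\deg v$ |
| 3 | $(v,\lambda)\in A\times\Sigma$ | $\deg v$ |
| 4 | $(e,\lambda,\lambda')$ with $e\in E$ and $(\lambda,\lambda')\in R_e$ | 1 |
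| 5 | $(w,\lambda')\in B\times\Sigma$ | $\deg w$ |
| 6 | $w\in B$ | $\deg w$ |

The gate is joined to the source and to all of $A$, and the sink is joined to all of $B$. Each vertex of $A\cup B$ is joined to its own label nodes. For $e=vw$, the node $(e,\lambda,\lambda')$ is joined to $(v,\lambda)$ and $(w,\lambda')$. Every one of these connections consists of $M$ parallel edges. A *crossing* is a path of seven edges from the source to the sink.

**Lemma 3.1** *(a) If the value is 1, there are $M$ edge-disjoint crossings that fill every inner node they use exactly to capacity.*

*(b) Suppose that the value is at most $\eta$, and let $X$ be a set of inner nodes of total capacity $Z$. Consider a flow along crossings whose inner nodes lie in $X$, in which each node carries at most $\beta$ times its capacity. The amount of this flow is at most $2\beta\eta^{1/3}Z$.*

**Proof:** For (a), fix a labeling that satisfies all edges. For each $e=vw$, take a crossing through $v$, its label, the corresponding node of $e$, the label of $w$, and $w$. There are enough parallel edges to keep these crossings disjoint.

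For (b), we may assume $g\in X$, so that $Z\ge M$. Put $r=\eta^{-1/3}$. Call a vertex *crowded* if more than $r$ of its label nodes lie in $X$. The crowded vertices have total capacity at most $Z/r$, so at most $\beta Z/r$ flow passes through them.

The remaining flow uses nodes $(e,\lambda,\lambda')$ for which both ends of $e$ are uncrowded and both label nodes lie in $X$. Let $Y$ be the number of such nodes. Give each uncrowded vertex a uniformly random label from among those it has in $X$, if it has any. This satisfies at least $Y/r^2$ edges in expectation. Hence $Y\le r^2\eta M\le Z/r$, and these nodes also carry at most $\beta Z/r$ flow. ■

### 3.2 Combining the Scales

Fix integers $D,\beta\ge1$, and set
$$k=7^D,\qquad W=M^D,\qquad \eta=(4\beta D)^{-3}.$$
Let $G_D$ be a single edge from an *origin* to a *terminal*. For $h=D-1,\dots,0$, obtain $G_h$ from $G_{h+1}$ by replacing every edge with a copy of $H$, with the source at the end nearer the origin. The nodes created in this step have *scale* $h$.

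The metric is the shortest path distance in $G_0$, with edges of length one. There are $W$ clients at the origin, and $F_t$ consists of the nodes at distance $t$ from the origin. A node $i$ of scale $h$ whose capacity in $H$ is $\kappa$ receives
$$u_i=\kappa M^h,\qquad f_i=7^hu_i/D.$$
The terminal has capacity $W$ and cost zero. All nodes of a level $t<k$ have the same scale and come from the same layer of $H$. By biregularity, they have the same cost and capacity.

**Lemma 3.2** *If the value is 1, then $\mathrm{OPT}\le\frac{13}{7}kW$.*

**Proof:** Applying Lemma 3.1(a) inside every used edge, we obtain for $h=D-1,\dots,0$ a family of $M^{D-h}$ edge-disjoint paths across $G_h$, each carrying $M^h$ clients. In the end each client has a route of length $k$, and each used facility is exactly full. There are $6k/7^{h+1}$ levels of scale $h$, and each costs $7^hW/D$. So the facilities cost $\frac67kW$ in total. ■

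A route may jump between any two nodes on consecutive levels. The next lemma shows that short jumps cannot be seen in $G_h$.

**Lemma 3.3** *Let $L=7^h$, and let $x_0,\dots,x_L$ be nodes on the consecutive levels $qL,\dots,(q+1)L$. If $c(x_t,x_{t+1})<L$ for all $t$, then $x_0$ and $x_L$ are adjacent in $G_h$.*

**Proof:** The hypothesis cannot hold when $L=1$, so let $L\ge7$. For $0<t<L$, the node $x_t$ is interior to the subgraph that replaced a unique edge of $G_h$. Call the end of that edge on level $qL$ the *tail* of $x_t$, and the other end its *head*. Let $x_0$ be its own tail and $x_L$ its own head.

Suppose that $2t+1\le L$ and that $x_t$ and $x_{t+1}$ have different tails. Consider a path between them in $G_0$. If it touches level $(q+1)L$, its length is at least $2L-2t-1\ge L$. Otherwise it passes through both tails. These are distinct nodes of $G_h$, so they are at distance at least $L$. Both cases contradict the hypothesis.

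So the tail does not change in any step with $2t+1\le L$. Symmetrically, the head does not change in any step with $2t+1\ge L$. The node $x_{(L+1)/2}$ therefore has tail $x_0$ and head $x_L$. ■

**Lemma 3.4** *If the value is at most $\eta$, every $\beta$-solution costs at least $\frac{6}{49}DkW$, even if it pays for only one copy of each facility that it uses.*

**Proof:** For $0\le h<D$, a *window* of scale $h$ is the stretch between two consecutive levels that are multiples of $7^{h+1}$. Call a route *smooth* in this window if all its steps there are shorter than $7^h$. By Lemma 3.3, the nodes of $G_h$ that a smooth route visits in the window form a crossing of one copy of $H$.

Let $s$ be the number of smooth routes in the window. Let $Z$ be the total capacity of the used facilities of scale $h$ in it. Apply Lemma 3.1(b) to each copy of $H$, measuring flow in units of $M^h$, and add the results. This gives $s\le2\beta\eta^{1/3}Z=Z/(2D)$. These facilities therefore cost at least $7^hZ/D\ge2\cdot7^hs$. No facility is counted in two windows.

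Each of the other $W-s$ routes has a step of length at least $7^h$ in the window. Charge $\frac67 7^h$ to one such step. A step of length $x$ is charged at most once per scale, and only for scales with $7^h\le x$. Its total charge is therefore at most $x$.

Thus each window of scale $h$ accounts for a separate part of the cost, of size at least $\frac67 7^hW$. There are $k/7^{h+1}$ such windows for each of the $D$ scales. ■

**Theorem 3.1** *Fix integers $k\ge7$ and $\beta\ge1$. Unless P = NP, the $k$-level problem has no polynomial time $(\lfloor\log_7k\rfloor/16,\ \beta)$ approximation. This holds even when all clients are at one point and costs and capacities depend only on the level. Randomized algorithms are excluded unless NP = RP.*

**Proof:** Take $D=\lfloor\log_7k\rfloor$. Fill any further levels with free facilities of capacity $W$ at the terminal. Since $D$ and $\eta$ are constants, the reduction is polynomial. The bounds in Lemmas 3.4 and 3.2 have ratio $6D/91>D/16$, so the algorithm would decide 3SAT.

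On a satisfiable formula, a randomized algorithm would beat the bound of Lemma 3.4 with probability at least $5/96$, by Markov's inequality. On an unsatisfiable formula it never does. ■

**Theorem 3.2** *Let $k$ be part of the input, and fix $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, there is no deterministic quasi-polynomial time $(\log^{1-\delta}n,\ \log n)$ approximation.*

**Proof:** Take $D=\lceil(\log N)^{2/\delta}\rceil$ and $\beta=D^2$. Then $H$ has size $N^{O(\log D)}$, so the instance has quasi-polynomial size $n=N^{O(D\log D)}$. Since $\log n=O(D^{1+\delta/2}\log D)$, for large $N$ we have $\log n\le\beta$ and $\log^{1-\delta}n\le D/16$. Lemmas 3.2 and 3.4 apply as before. ■

## 4 The Upper Bound – Preliminaries

We may assume that $k=2^D$ with $D\ge1$, by appending free duplicates of the last level. We also assume that $u_i\le|J|$ for all $i$, and that distances and costs are integers. Let $U$ be the largest distance plus the largest cost.

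### 4.1 Backup Routes

The *price* of a route $P$ is
$$p(P)=\mathrm{len}(P)+\sum_{i\in P}f_i/u_i.$$
A collection of routes inside a set $S$ of facilities costs at most $f(S)$ plus the sum of their prices, with all copies included.

**Lemma 4.1** *In polynomial time we can find a 1-solution, with facility set $S$ and routes $B_j$, such that $f(S)+\frac1k\sum_jp(B_j)=O(\mathrm{OPT})$.*

**Proof:** Let $F_t^*$ be the facility cost of an optimal solution on level $t$, and let $C^*$ be its total route length. The one-level instance on $J$ and $F_t$, with distances $c/k$, has a solution of cost at most $F_t^*+C^*/k$. Apply to it the $(9+\epsilon)$-approximation of [13] for metric facility location with nonuniform hard capacities. By integrality of flows, each client $j$ can be assigned to a single facility $i_t(j)$.

Summing over $t$ gives $f(S)+\frac1k\sum_{j,t}c(j,i_t(j))=O(\mathrm{OPT})$. The route $B_j=(j,i_1(j),\dots,i_k(j))$ has length at most $2\sum_tc(j,i_t(j))$. The terms $f_i/u_i$ over all routes sum to at most $f(S)$. ■

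We call $B_j$ the *backup route* of $j$. We can afford to use each backup route with probability $O(1/k)$.

### 4.2 The Linear Program

The *dyadic intervals* are those obtained from $[1,k]$ by repeated halving. A *packet* is a triple $(I,v,m)$, where $I$ is a dyadic interval, $v$ is a facility, and the *size* $m\le2|J|$ is one of $1,2,4,\dots$. It stands for $m$ clients that leave $v$, visit the levels of $I$, and return to $v$. When $I=\{t\}$, we require that $v\in F_t$ and $m\le2u_v$.

A *root* $r$ is a packet on $[1,k]$ together with a *radius* $\rho_r$. The radius is a power of two between $1/(k|J|)$ and $2k^2U$. A *chain* is a root followed by zero or more packets. Each packet lies on a half of the interval of its predecessor, and its size is at most that of its predecessor. There are $n^{O(\log k)}$ chains.

Write $(I_a,v_a,m_a)$ for the last packet of the chain $a$. The chains form a forest under extension. We write $b\succeq a$ when $b$ extends or equals $a$, and $b^-$ for the parent of $b$. A chain with $|I_a|=1$ is a *leaf*.

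The variable $z_a$ is the number of occurrences of the chain $a$. Define
$$\mathrm{load}_a(i)=\sum_{\text{leaves }b\succeq a:\ v_b=i}m_bz_b,\qquad \mathrm{move}_r=\sum_{b\succ r}2\,m_bz_b\,c(v_b,v_{b^-}).$$

Each client is either sent through $S$, to the extent $e_j$, or assigned to $D$ roots. The variable $x^q_{jr}$ indicates that $r$ is the $q$-th choice of $j$, for $1\le q\le D$. Later choices are rarely needed, so they are discounted. Put
$$x_{jr}=\sum_qx^q_{jr},\qquad w_{jr}=c(j,v_r)+D\rho_r,\qquad T_j=\sum_q4^{-q}\sum_rw_{jr}x^q_{jr}.$$

Finally, $\varphi$ is a flow from the clients through $S\cap F_1,\dots,S\cap F_k$ in order. Its price $p(\varphi)$ is linear in its arc values. With $\Gamma=4k^5$ and all variables nonnegative, the program is

$$\text{Minimize}\quad\sum_{\text{leaves }b}f_{v_b}z_b+\sum_jT_j+p(\varphi)$$

$$\begin{array}{llr}
\sum_{b:\ b^-=a,\ I_b=I'}m_bz_b=m_az_a&\forall\text{ non-leaf }a,\text{ halves }I'\text{ of }I_a&(1)\\[2pt]
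\mathrm{load}_a(i)\le\Gamma u_iz_a&\forall a,i&(2)\\[2pt]
\sum_r\mathrm{load}_r(i)\le\Gamma u_i&\forall i&(3)\\[2pt]
\mathrm{move}_r\le12D\rho_rm_rz_r&\forall r&(4)\\[2pt]
e_j+\sum_rx^q_{jr}=1&\forall j,q&(5)\\[2pt]
x_{jr}\le z_r,\quad\sum_{j'}x_{j'r}\le m_rz_r&\forall j,r&(6)\\[2pt]
\varphi\text{ sends }e_j\text{ from }j\text{ and at most }(k+1)u_i\text{ through }i&\forall j,\ \forall i\in S&(7)
\end{array}$$

### 4.3 Relationship with the Optimal Solution

An optimal solution need not consist of packets, because clients that meet once may never meet again. We show that it can nevertheless be converted into a cheap solution of the program. This conversion is used only in the analysis.

Fix optimal routes $P_j$, and define
$$\ell_j=\mathrm{len}(P_j)+p(B_j)/k,\qquad \Lambda=\sum_j\ell_j.$$
Then $p(B_j)\le k\ell_j$, and $\Lambda=O(\mathrm{OPT})$ by Lemma 4.1.

For each used facility $i$, let $\tau_i$ be a median of the values $\ell_j$ of its clients. A client $j$ is *regular* if $\tau_i/k^2<\ell_j\le k\tau_i$ for every $i\in P_j$.

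**Lemma 4.2** *The clients that are not regular can be routed through $S$ at total price at most $5\Lambda$. Each follows the facilities of some backup route, and each backup route is followed by at most $k$ clients other than its owner.*

**Proof:** At most half of the clients of $i$ have $\ell_j>k\tau_i$. Match them to distinct clients $j'$ of $i$ with $\ell_{j'}\le\tau_i$. A client $j$ that is matched in this way at one or more facilities picks one partner $j'$ and follows $B_{j'}$. The price is at most
$$c(j,j')+p(B_{j'})\le\ell_j+\ell_{j'}+k\ell_{j'}\le3\ell_j.$$
A client $j'$ is a partner at most once for each of the $k$ facilities of $P_{j'}$.

Every other irregular client has $\ell_j\le\tau_i/k^2$ for some $i\in P_j$. It takes its own backup route, of price at most $\tau_i/k$. The number of clients of $i$, multiplied by $\tau_i$, is at most $2\sum_{j:\,i\in P_j}\ell_j$. Summing over $i$, these prices total at most $\frac1k\cdot2k\Lambda=2\Lambda$. ■

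For each power of two $\rho$, the *class* $J_\rho$ consists of the regular clients with $\ell_j\le\rho<k\ell_j$. A regular client has $1/(k|J|)\le\ell_j\le2kU$, so every nonempty class has a valid radius $\rho$. Each regular client lies in exactly $D$ classes, and the $q$-th of them has $\rho<2^q\ell_j$.

Let $\Phi_\rho$ be the cost of the facilities on the optimal routes of $J_\rho$. Facility $i$ contributes to $\Phi_\rho$ only if $\tau_i/k^2<\rho<k^2\tau_i$. Therefore
$$\sum_\rho\Phi_\rho\le4D\cdot\mathrm{OPT}.\tag{8}$$
We now fix one class $J_\rho$, and let $n_i\le u_i$ be the number of its clients that use $i$.

**Clusters** Among the clients not yet clustered, choose as a *center* one that maximizes $f(P_j)$. Its cluster $K$ consists of all unclustered clients whose routes share a facility with the route of the center. Repeat until no client is left. The routes of the centers are disjoint, so their facility costs sum to at most $\Phi_\rho$.

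Let $v_K$ be the first facility on the route of the center. Every member of $K$, and every facility on a member's route, is within $2\rho$ of $v_K$. Let $m_K$ be $|K|$ rounded up to a power of two.

**Groups** Suppose that $j\in K$ uses facility $i$ on level $t$. Define
$$s_t(j)=\min\{m_K,\ 2^{\lceil\log_2n_i\rceil}\}.$$
For a dyadic interval $I$, let $\mathrm{len}_I(j)$ be the length of $P_j$ between the first and last levels of $I$. For $I\ne[1,k]$, let $s_I(j)=\max_{t\in I}s_t(j)$, and let $v_I(j)$ be the facility of $P_j$ on the first level that attains this maximum.

The *groups at $I$* are the sets of clients that agree on all three of
$$v_I(j),\qquad s_I(j),\qquad\lfloor k\cdot\mathrm{len}_I(j)/\rho\rfloor.$$
The packet of such a group is $(I,v_I(j),s_I(j))$. A group may contain clients of several clusters. The groups at $[1,k]$ are the clusters themselves, with packets $([1,k],v_K,m_K)$.

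**Pruning** Apply the following two rules for as long as either deletes a client from the class.

1. If a group at $I\ne[1,k]$ has packet size $s$ and fewer than $s/k^5$ surviving members, delete them.
2. If a cluster $K$ has fewer than $|K|/2$ surviving members, delete them.

All the quantities defined above keep their original values during this process.

**Lemma 4.3** *The backup routes of the deleted clients have total price at most $16\sum_{j\in J_\rho}\ell_j$.*

**Proof:** Consider the groups, other than clusters, whose packet is located at $i$. There are $D$ choices of interval and $k+1$ choices of rounded length, and the possible sizes sum to less than $4n_i$. Each group is emptied at most once, and $\sum_in_i=k|J_\rho|$. So the first rule deletes at most $4D(k+1)k|J_\rho|/k^5\le8|J_\rho|/k^2$ clients.

In each cluster, the second rule deletes no more clients than the first. So at most $16|J_\rho|/k^2$ clients are deleted, and each has $p(B_j)\le k\rho$. The lemma follows because $\rho|J_\rho|\le k\sum_{j\in J_\rho}\ell_j$. ■

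From now on, groups consist of survivors, and empty groups are discarded. Spread a weight of $m_K$ evenly over the survivors of each cluster $K$. The resulting weights $\theta_j$ lie between 1 and 4. Every group $G$ with packet size $s$ has total weight $\theta(G)\ge s/k^5$.

**Resampling** We move from a group $G$ at $I$ to a half $I'$ by the following random step. Pick $j\in G$ with probability $\theta_j/\theta(G)$, and pass to the group of $j$ at $I'$.

Place mass $m_K$ on each surviving cluster. Propagate it by this rule, sending the whole mass into each of the two halves. This assigns a mass $\mu_g$ to each sequence $g$ of groups that starts at a cluster. Packet sizes never increase along a sequence of positive mass, so its packets form a chain, to which we give radius $\rho$. Set $z_g=\mu_g/m_g$, where $m_g$ is the size of the last packet. Let $z_a$ be the sum of $z_g$ over the sequences that give the chain $a$. Each surviving cluster contributes exactly 1 to its root.

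**Lemma 4.4** *These values satisfy (1), (2) and (4). They put a load of at most $4n_i$ on facility $i$, and contribute at most $5\Phi_\rho$ to the first term of the objective.*

**Proof:** The three constraints are linear and homogeneous, so it is enough to check them for sequences of groups. Constraint (1) is conservation of mass.

Suppose that every group $G$ at $I$ has mass at most $\kappa\theta(G)$. Then client $j$ is picked with mass at most $\kappa\theta_j$. So every group $G'$ at a half of $I$ receives mass at most $\kappa\theta(G')$. The same statement holds with equalities.

Starting from all the clusters, with $\kappa=1$, we find that each group $G$ receives mass exactly $\theta(G)$. The load on $i$ is thus the weight of the survivors that use $i$, which is at most $4n_i$.

Start instead from the mass of a single sequence $g$ that ends in $G$. We may take $\kappa=\mu_g/\theta(G)\le k^5z_g$. The resulting load on $i$ is at most $4\kappa n_i\le\Gamma u_iz_g$, which is (2).

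Let $K(j)$ be the cluster of $j$. A leaf group $G$ at $i$ of size $s$ contributes $f_i\theta(G)/s$ to the objective. Since $1/s_t(j)\le1/n_i+1/m_{K(j)}$, the total contribution is at most
$$\sum_j\theta_j\sum_{i\in P_j}\frac{f_i}{n_i}+\sum_j\frac{\theta_j}{m_{K(j)}}f(P_j).$$
The first sum is at most $4\Phi_\rho$. In the second, each cluster contributes an average of values $f(P_j)$, none of which exceeds that of its center. So the second sum is at most $\Phi_\rho$.

For (4), start the random process at one cluster $K$. Let $L_I$ be the expected value of $\mathrm{len}_I$ for the client picked at $I$, so that $L_{[1,k]}\le\rho$. Within a group at $I'\ne[1,k]$, the values of $\mathrm{len}_{I'}$ differ by less than $\rho/k$. Hence the halves $I',I''$ of $I$ satisfy
$$L_{I'}+L_{I''}\le L_I+2\rho/k.$$
Fewer than $k$ intervals are halved, so the values $L_I$ at any one depth sum to at most $3\rho$.

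A step out of the root covers distance at most $2\rho$. A later step, made by picking $j$ at $I$, goes from $v_I(j)$ to $v_{I'}(j)$ and covers distance at most $\mathrm{len}_I(j)$. There are $D$ depths, each interval has two halves, and each step is counted twice. The total is at most $12D\rho m_K$. ■

**Theorem 4.1** *The linear program has value $O(\log k)\cdot\mathrm{OPT}$.*

**Proof:** Construct $z$ as above for every class. Each client lies in at most $D$ classes, so the total load on $i$ is at most $4Du_i\le\Gamma u_i$. This gives (3). By (8) and Lemma 4.4, the first term of the objective is at most $20D\cdot\mathrm{OPT}$.

Set $e_j=1$ for the irregular clients, and route them by Lemma 4.2. Also set $e_j=1$ for each client deleted from at least one class, and send it along its own backup route. The backup routes form a 1-solution, and each is followed at most $k+1$ times, so (7) holds. Lemmas 4.2 and 4.3 give $p(\varphi)\le(5+16D)\Lambda$.

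For every other client $j$, set $x^q_{jr}=1$, where $r$ is the root of its cluster in its $q$-th class. These $D$ roots have different radii, and $|K|\le m_K$ for every cluster, so (5) and (6) hold. Finally,
$$T_j\le\sum_q4^{-q}(D+2)\,2^q\ell_j\le(D+2)\ell_j.$$
Since $\Lambda=O(\mathrm{OPT})$, the theorem follows. ■

## 5 The Upper Bound – The Algorithm

### 5.1 The Algorithm

An *occurrence* of a chain $a$ holds $m_a$ *seats*. We first describe how to divide these seats among the children $b$ of $a$ on one half of $I_a$. By (1), the numbers $\pi_b=m_bz_b/(m_az_a)$ form a probability distribution. Put $Q(s)=\sum_{b:\,m_b\le s}\pi_b$.

Begin with a single piece that contains all $m_a$ seats. For each child $b$ with $m_b=s$, a piece of $s$ seats becomes an occurrence of $b$ with probability $\pi_b/Q(s)$. With the remaining probability $Q(s/2)/Q(s)$, it is cut into two equal pieces, which are processed independently. By induction on $s$, a seat in a piece of size $s$ ends in a given child $b$ of size at most $s$ with probability $\pi_b/Q(s)$. In particular, each seat of $a$ ends in $b$ with probability $\pi_b$.

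The algorithm is as follows.

1. Compute the backup routes and solve the linear program.
2. Route the clients with $e_j\ge1/2$ through $S$ by an integral flow of minimum price, with capacities $2(k+1)u_i$.
3. For each root $r$ independently, create a Poisson number of occurrences, with mean $12z_r$. Call them *trees*. Each tree independently reserves distinct seats for a random set of at most $m_r$ clients, which contains $j$ with probability $x_{jr}/z_r$. By (6), systematic sampling produces such a set.
4. In each tree, divide the seats recursively, and independently on the two halves. On every level each seat reaches one leaf, and hence one facility. A facility $i$ is *overfull* if more than $8k^{11}u_i$ seats reach it, counting all trees.
5. Each client with $e_j<1/2$ considers the trees that reserved a seat for it and have $w_{jr}\le4^{D+1}T_j$. It selects one with the least $w_{jr}$, breaking ties by independent uniform timestamps on the trees, and follows the facilities of its seat. If there is no such tree, or if its seat reaches an overfull facility, the client takes $B_j$ instead.

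By (1) and (3), $\sum_rm_rz_r\le\Gamma\sum_{i\in F_1}u_i$, so the expected number of seats is polynomial. The expected running time is $n^{O(\log k)}$.

### 5.2 Analysis

Multiplying the probabilities $\pi$ along a chain shows that
$$\Pr[\text{a given seat of an occurrence of }a\text{ reaches }b]=\frac{m_bz_b}{m_az_a}\qquad(b\succeq a).\tag{9}$$
In particular, the expected number of occurrences of $b$ is $12z_b$.

**Lemma 5.1** *A client with $e_j<1/2$ finds no tree with probability at most $1/k$. The expected length of the route given by its seat, counted as zero if it has none, is $O(T_j)$.*

**Proof:** For each $q$ we have $\sum_rx^q_{jr}>1/2$ and $\sum_rw_{jr}x^q_{jr}\le4^qT_j$. So $x^q_j$ puts mass at least $1/4$ on the roots with $w_{jr}\le4^{q+1}T_j$. Adding the choices $1,\dots,q$, we see that $x_j$ puts mass at least $q/4$ on these roots. The number of their trees that reserve a seat for $j$ is therefore Poisson with mean at least $3q$, and it is zero with probability at most $e^{-3q}$.

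Taking $q=D$ proves the first claim. The expected value of $w_{jr}$ for the selected tree is at most
$$16T_j+\sum_{q\ge1}e^{-3q}4^{q+2}T_j=O(T_j).$$

The selection is independent of step 4. The chains that a seat reaches form a binary tree, and a depth-first tour of their locations visits the levels in order. By (9) and (4), this tour has expected length $\mathrm{move}_r/(m_rz_r)\le12D\rho_r$. By the triangle inequality, the route of $j$ has expected length at most $c(j,v_r)+12D\rho_r\le12w_{jr}$. ■

**Lemma 5.2** *Given the tree that $j$ selects, its seat reaches an overfull facility with probability at most $2/k$.*

**Proof:** Fix a level $t$. Reveal the *history* of the seat on the way to level $t$. This consists of the chains $a_0,\dots,a_D$ that it reaches and the fate of every piece that contains it. The history determines the facility $i=v_{a_D}$.

Call the history *bad* if $Q(m_{a_{h+1}})<k^{-3}$ in the division of some $a_h$. In one division, the children $b$ with $Q(m_b)<k^{-3}$ have total probability less than $k^{-3}$. So the history is bad with probability at most $D/k^3\le1/k^2$.

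Fix a history that is not bad. We bound the expected number of seats that reach $i$, in three parts.

First, the leaf occurrence that contains our seat has at most $2u_i$ seats.

Second, every other seat of the same tree lies in a piece that was cut off from ours in the division of some $a=a_h$. The later fate of that piece is independent of the history. Its size $s$ is at least $m_{a_{h+1}}$, so $Q(s)\ge k^{-3}$. By (9) and (2), the expected number of its seats that reach $i$ is
$$s\sum_{b:\ m_b\le s,\ z_b>0}\frac{\pi_b}{Q(s)}\cdot\frac{\mathrm{load}_b(i)}{m_bz_b}\ \le\ \frac{s}{Q(s)}\cdot\frac{\mathrm{load}_a(i)}{m_az_a}\ \le\ \frac{s}{m_a}k^3\Gamma u_i.$$
The pieces cut off in one division have total size less than $m_a$. So the $D$ divisions contribute at most $Dk^3\Gamma u_i$.

Third, consider the other trees. Given the selected tree, they form the original Poisson process with the trees that $j$ would have preferred removed. They are independent of the history. By (9) and (3), they contribute at most $12\Gamma u_i$.

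The three parts sum to at most $2k^4\Gamma u_i=8k^9u_i$. By Markov's inequality, $i$ is overfull with conditional probability at most $1/k^2$. Adding the probability of a bad history and summing over the $k$ levels proves the lemma. ■

**Theorem 5.1** *For $k\ge2$ levels, clients of unit demand, and arbitrary costs, capacities and miss rates, there is a randomized $(O(\log k),\ O(k^{11}))$ approximation with expected running time $n^{O(\log k)}$.*

**Proof:** By Theorem 2.1 we may assume that all miss rates are one. Facility $i$ receives at most $2(k+1)u_i$ clients in step 2, at most $8k^{11}u_i$ through seats, and at most $u_i$ through backup routes. So the bound on the number of copies always holds.

Two copies of a facility accommodate one leaf occurrence. The copies needed for seated clients thus have expected cost at most $24\sum_bf_{v_b}z_b$, where the sum is over the leaves. By Lemma 5.1, the routes of these clients have expected total length $O(\sum_jT_j)$.

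All other routes lie inside $S$, so they cost at most $f(S)$ plus their prices. The flow $2\varphi$ sends at least one unit from each client of step 2. By integrality of flows, that step has price at most $2p(\varphi)$. By Lemmas 5.1 and 5.2, each remaining client takes its backup route with probability at most $3/k$.

The expected total cost is therefore at most a constant times the value of the program, plus $f(S)+\frac3k\sum_jp(B_j)$. Theorem 4.1 and Lemma 4.1 complete the proof. ■

Theorems 3.1 and 5.1 together give the following.

**Theorem 5.2** *Assume NP ≠ RP. There is an absolute constant $C$ with the following property. For all fixed $k\ge7$ and $\beta\ge Ck^{11}$, the best $\alpha$ for which the $k$-level problem with unit demands has a randomized polynomial time $(\alpha,\beta)$ approximation is $\Theta(\log k)$. The implied constants do not depend on $k$ or $\beta$.*

## Open Problems

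We have not determined the ratio when no violation of the capacities is allowed. It lies between $\Omega(\log k)$ and $O(k)$. Natural first steps are to reduce the number of copies in Theorem 5.1 to an absolute constant, and to make the running time polynomial in $k$.

The capacities in our hard instances rise and fall with the level. We do not know whether a constant ratio is possible when capacities are uniform within each level and increase up the hierarchy.
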